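# The Horizon Exponent of Policy Mirror Descent: Tight Lower Bounds on Tiny MDPs and a Square-Root Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized policy mirror descent (GPMD; Zhan et al., 2023) solves a regularized discounted Markov decision process (MDP) in $O(H\log(H/\varepsilon))$ iterations, where $H=1/(1-\gamma)$. Chains with about $H$ states show that no dimension-free bound can have a smaller power of $H$. They leave open a much smaller power at the price of polynomial factors in the dimension.

We rule this out for every learning-rate schedule fixed in advance. For each $\nu>0$, there are MDPs with only $\operatorname{polylog}(H)$ states and actions on which GPMD, with any bounded and sufficiently weak regularizer, remains $\Omega(H)$-suboptimal for $H^{1-\nu}$ iterations. The result includes Howard's policy iteration, so the power of $H$ in its strongly polynomial bound is optimal. The same construction forces $H^{1/2-\nu}$ iterations when the learning rates are chosen with full knowledge of the MDP.

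Finally, an instance of GPMD with a random initial dual vector and adaptive learning rates needs only $O(|\mathcal S|\sqrt{|\mathcal A|H\log(H/\varepsilon)})$ expected iterations on every MDP.

**Keywords:** policy mirror descent, policy iteration, effective horizon, lower bounds, adaptive learning rates

## 1 Introduction

Policy iteration, natural policy gradient (NPG) methods and their regularized variants all alternate between evaluating a policy and updating it state by state. Zhan et al. (2023) placed them in one framework, GPMD, whose Bregman divergence is generated by the regularizer itself. They proved that $O(\frac{1+\eta\tau}{\eta\tau}H\log\frac H\varepsilon)$ iterations suffice, for every convex regularizer, regularization parameter $\tau$ and learning rate $\eta$.

Their guarantee survives when the regularizer has no curvature at all. In that case GPMD acts greedily on a running average of past Q-functions. This averaging scheme is the subject of the present paper.

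### 1.1 The role of the horizon

The factor $H$ appears in two kinds of guarantees.

- *Dimension-free bounds* (Cen et al., 2022; Zhan et al., 2023; Johnson et al., 2023). Here it is explained by a chain of about $H$ states, along which information moves one state per iteration.
- *Dimension-dependent bounds.* Howard's policy iteration terminates in $O(|\mathcal S||\mathcal A|H\log H)$ iterations (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). Ju and Lan (2024) give a strongly polynomial bound, at fixed discount, for policy mirror descent.

Chains say nothing about the second kind, because they are solved in $|\mathcal S|$ iterations. We therefore ask for the *horizon exponent*: the infimum of those $c$ for which $\operatorname{poly}(|\mathcal S|,|\mathcal A|)H^c$ iterations suffice, up to logarithms. Can a well-designed schedule of learning rates bring it below one?

### 1.2 Main contributions

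- **Prescribed learning rates cannot beat exponent one.** For every schedule, we construct an MDP of size $\operatorname{polylog}(H)$ that requires $H^{1-\nu}$ iterations (Theorem 1). This matches the rate of Zhan et al. and determines the horizon exponent of Howard's algorithm.
- **Arbitrary learning rates cannot beat exponent one half.** From the standard initialization, a single MDP of that size requires $H^{1/2-\nu}$ iterations under all sequences of learning rates, including those produced by line search (Theorem 2).
- **Exponent one half occurs within GPMD.** It is attained with a random initial dual vector and a ratio test for the learning rate (Theorem 3).

Both lower bounds hold at a constant fraction of the value range. They assume weak regularization and a large first step, quantified in (3).

### 1.3 Related works

**Policy gradient methods.** Lan (2023) and Xiao (2022) proved linear convergence of policy mirror descent. Johnson et al. (2023) showed that the rate $\gamma^k$ is optimal under arbitrary step sizes for $k<|\mathcal S|/2$, and noted that the behavior for larger $k$ is unknown. Our bounds concern $k$ superpolynomial in $|\mathcal S|$. Li et al. (2023) gave an exponential lower bound for softmax policy gradient. Barua and Khodadadian (2026) gave lower bounds for NPG with a constant step size.

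**Policy iteration.** Building on Friedmann (2009), Fearnley (2010) proved that Howard's algorithm can take exponential time. Hollanders et al. (2012) extended this to discounted MDPs, and Zhong and Ye (2026) proved such a bound for deterministic MDPs. These are the results closest to Theorem 1. They treat the undamped update and, to our knowledge, do not determine the horizon exponent.

**Borrowed ideas.** From Friedmann and Fearnley we take the idea of keeping a profitable, slow cycle open by distracting the algorithm. One of our gadgets approximates a parabola by repeated folding, in the spirit of Ben-Tal and Nemirovski (2001).

The algorithm of Theorem 3 follows a shadow-vertex path (Gass and Saaty, 1955) in a random direction (cf. Kelner and Spielman, 2006). Its analysis conditions on all but one cost, as in Brunsch et al. (2015). It also separates large from small pivots, an idea used by Bach and Huiberts (2025).

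### 1.4 Notation

We write $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$. For $U\in\mathbb R^{\mathcal S}$, let $Q_U=r+\gamma PU$. Time intervals consist of integers, and $[k,k']$ has length $k'-k$.

## 2 Model and algorithms

### 2.1 Problem settings

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$. Its value functions are $V^\pi$, $Q^\pi=Q_{V^\pi}$ and $V^\star$. Given convex regularizers $h_s$ on $\Delta(\mathcal A)$, the regularized values $V_\tau^\pi$ and $Q_\tau^\pi=Q_{V^\pi_\tau}$ charge an additional $\tau h_s(\pi(\cdot|s))$ at each visit to $s$.

### 2.2 Algorithm: GPMD as an averaging scheme

With learning rates $\eta_k>0$, the update of Zhan et al. can be written as
$$
\xi^{(k+1)}=\frac{\xi^{(k)}+\eta_kQ_\tau^{\pi^{(k)}}}{1+\eta_k\tau},\qquad
\pi^{(k+1)}(\cdot|s)\in\arg\max_{p\in\Delta(\mathcal A)}\big\{\langle\xi^{(k+1)}(s,\cdot),p\rangle-h_s(p)\big\}.\tag{1}
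$$
We allow $\tau=0$, which gives NPG when $h_s$ is the negative entropy. Our lower bounds apply to the following larger class.

**Definition.** An *averaging run* with weights $\beta_k\in[0,1]$ and tolerance $\varepsilon_0$ starts from the uniform policy $\pi^{(0)}$ and from $U^{(1)}=V^{\pi^{(0)}}$. For all $k\ge1$ and all $s$, it satisfies
$$
\begin{aligned}
\langle Q_{U^{(k)}}(s,\cdot),\pi^{(k)}(\cdot|s)\rangle&\ge\max_aQ_{U^{(k)}}(s,a)-\varepsilon_0,\\
U^{(k+1)}&=(1-\beta_k)U^{(k)}+\beta_kV^{\pi^{(k)}}.
\end{aligned}\tag{2}
$$
Howard's algorithm is the case $\beta_k=1$, $\varepsilon_0=0$.

**Lemma 1.** Suppose that $H\ge2$, that $0\le h_s\le B$ with $h_s$ vanishing at the uniform distribution, and that
$$
B(\tau+1/\eta_0)\le H^{-12}.\tag{3}
$$
Then (1), started from the uniform policy and $\xi^{(0)}=0$, is an averaging run with tolerance $H^{-10}$. Its weights depend only on $\tau$ and $(\eta_k)$.

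*Proof.* Set $\Gamma_0=0$ and $\Gamma_{k+1}=(\Gamma_k+\eta_k)/(1+\eta_k\tau)$. By induction $\tau\Gamma_k\le1$, so $\Gamma_k$ is nondecreasing. The vector $\xi^{(k)}/\Gamma_k$ is the running average of the regularized Q-functions with weights $\beta_k=\eta_k/(\Gamma_k+\eta_k)$. Since $0\le Q^\pi-Q^\pi_\tau\le\tau BH$, condition (2) holds with tolerance $B/\Gamma_1+\tau BH\le H^{-10}$. ∎

Up to logarithmic factors, condition (3) costs nothing in the guarantee of Zhan et al., whose rate depends on $\eta$ and $\tau$ only through $\eta\tau$.

## 3 Main results

### 3.1 Lower bounds

In both theorems, $\nu>0$ is arbitrary, $H$ is sufficiently large in terms of $\nu$, and $C_\nu$ depends only on $\nu$.

**Theorem 1 (Prescribed weights).** For every sequence $(\beta_k)$ in $[0,1]$, there is an MDP with effective horizon $H$ and $S,A\le(\log H)^{C_\nu}$ on which every averaging run with these weights and tolerance $H^{-10}$ satisfies
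$$
\|V^\star-V^{\pi^{(k)}}\|_\infty\ge H/150\qquad\text{for all }1\le k\le H^{1-\nu}.
$$

**Theorem 2 (Arbitrary weights).** There is an MDP with effective horizon $H$ and $S,A\le(\log H)^{C_\nu}$ on which every averaging run with tolerance $H^{-10}$, whatever its weights, satisfies
$$
\|V^\star-V^{\pi^{(k)}}\|_\infty\ge H/150\qquad\text{for all }1\le k\le H^{1/2-\nu}.
$$

The numbers $S$ and $A$ depend only on $(\nu,H)$, so the schedule in Theorem 1 may depend on them too. Under (3), regularized and unregularized values differ by at most $H^{-11}$. Hence the regularized error is also $\Omega(H)$.

**Comparison with known upper bounds.** For $\eta\tau\ge1$, Zhan et al. guarantee $O(H\log(H/\varepsilon))$ iterations. Theorem 1 shows that polynomial factors in $S$ and $A$ cannot buy a smaller power of $H$. Taking $\beta_k=1$ gives the same conclusion for the $O(SAH\log H)$ bound on Howard's algorithm, under any tie-breaking rule.

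### 3.2 A square-root speedup

Take $h_s=0$ and $\tau=0$ in (1), and proceed as follows.

1. Fix an action $a_0$. Set $w(s,a_0)=0$, and draw all other $w(s,a)$ independently and uniformly from $[0,1]$. Start from $\xi^{(0)}=-w$ and $\pi^{(0)}\equiv a_0$.
2. Evaluate the deterministic policy $\pi=\pi^{(k)}$. If no action has positive advantage, return $\pi$. Otherwise set
$$
\eta_k=\min_{(s,a):\,Q^\pi(s,a)>V^\pi(s)}\frac{\xi^{(k)}(s,\pi(s))-\xi^{(k)}(s,a)}{Q^\pi(s,a)-V^\pi(s)}.
$$
3. If $\eta_0+\dots+\eta_k\ge H/\varepsilon$, return $\pi$. Otherwise update $\xi$ by (1), switch $\pi$ at a minimizing pair, and go to step 2.

The new policy is greedy for the new $\xi$, so this is a run of (1).

**Theorem 3 (Adaptive GPMD).** On every MDP, this algorithm returns a policy with $\|V^\star-V^\pi\|_\infty\le\varepsilon$. Its expected number of policy evaluations is at most
$$
1+S\sqrt{8AH\log(1+H/\varepsilon)}.
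$$

The proof is in Appendix B.

## 4 Analysis for the lower bounds (Theorems 1 and 2)

The hard instance is an odometer with $L$ levels, each a chain of $b$ *latches*. A latch can raise its value through a slow *closing action*. It selects this action only after climbing a ladder of tiny improvements, and it is thrown off the ladder whenever a *probe* has a large Bellman residual.

Every closing creates such a residual, unless the algorithm spends many steps on it. Lower levels have shorter ladders, so they close first. Each level multiplies the iteration count by about $b$, and it also multiplies the required horizon by only about $b$. This balance produces the exponent one.

### 4.1 Preparation: the hard instance

**Affine networks.** A network has $d$ nodes with coordinates $z\in\mathbb R^d$. An action at node $i$ has a *speed* $\lambda\in(0,1]$ and an affine *target* $f(z)=C_0+\sum_{j=1}^dC_jz_j$. Its *advantage* is $\lambda(f(z)-z_i)$. The *residual* $R_i(z)$ is the largest advantage at node $i$.

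The network is *admissible* if, for every action, the slack $\varsigma=1-\sum_{j\ge1}C_j$ satisfies
$$
C_j\ge-\frac{\varsigma}{2d}\quad(j\ge1),\qquad |C_0|\le\frac\varsigma4,\qquad\lambda\varsigma\ge\frac4H.
$$

**Lemma 2 (Realization).** For an admissible network, there are an MDP on the nodes and two absorbing states, and an affine map $U\mapsto z=z(U)$, with the following property. For every convex combination $U$ of value functions, $|z_i|,|f_a(z)|\le3/2$ and
$$
Q_U(i,a)-U(i)=\tfrac H2\lambda_a(f_a(z)-z_i),\qquad V^\star(i)-U(i)\ge\tfrac H2\big(z_i(V^\star)-z_i\big).
$$

All lemmas of this section are proved in Appendix A.

**Parameters.** Fix an integer $q\ge3$ and let $L$ be sufficiently large. Asymptotic notation refers to $L\to\infty$. Set
$$
n=L^2,\quad K=L^6,\quad b=K^q,\quad\Lambda=K^L,\quad\omega=\Lambda^{-1},
$$
$$
H_0=\Lambda^{q+30},\qquad\zeta=H_0^{-2},\qquad\delta=H_0^{-5}.
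$$
For each level $l$, set
$$
c_l=\tfrac18(Kb)^{l-L},\quad\sigma_l=32^{-l}\Lambda^{-q-10},\quad g_l=\frac{\sigma_l}{K},\quad\kappa_l=\frac1{K^3+8l},\quad m_l=L+4l.
$$
Let $\varrho=\sigma_0/\omega$. Both $b$ and $32^L$ are $\Lambda^{o(1)}$, and for $1\le l\le L$,
$$
2^{-n}\le\zeta/5,\qquad c_l\ge b^l\L^{\,}_{}\!\!\phantom{}\Lambda^8\varrho,\qquad\kappa_l^{m_l+3}g_l\ge\Lambda^4/H_0.\tag{4}
$$
We assume that $H\ge H_0$ and that the run has tolerance $\varepsilon_0\le HH_0^{-11}$.

**Latches.** There is a latch $(l,p)$ for each $1\le l\le L$ and $1\le p\le b$. Its normalized coordinate is
$$
u_{l,p}=z_{l,p}/\chi_{l,p},\qquad\chi_{l,p}=c_l\Big(\frac{b-1}{b+1}\Big)^p\in[c_l/9,\,c_l].
$$
Call $K,2K,\dots,b-K$ the *pulse indices*. Define the inputs of the levels and the normalized closing targets by
$$
u_{L,0}=1,\qquad u_{l-1,0}=\sum_{p\text{ pulse}}(u_{l,p}-u_{l,p+1}),\qquad T_{l,p}=\Big(1+\frac1b\Big)u_{l,p-1}-\frac1b.
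$$

**Signals.** Level $l$ has two signals, one for each parity of $p$:
$$
x=\omega c_l\sum_{p\text{ of that parity}}\mu_p(T_{l,p}-u_{l,p}),\qquad\mu_p=(1+1/b)^{\lfloor(b-p)/2\rfloor}\in[1,2].
$$
Note that $\mu_p-(\mu_{p+2}+\mu_{p+4}+\cdots)/b=1$. The *window* of level $l$ is the real interval $\mathcal I_l=\omega c_l\,[1-\frac1{2b},\,1-\frac1{4b}]$.

**Probes.** A probe is a node with two actions of speed 1, whose targets we write as $\bar f\pm D$. If $X$ denotes its coordinate minus $\bar f$, its residual is $|D|-X$. Each signal $x$ of level $l$ drives $2n$ basic probes.

- There are $n$ *threshold probes*, with targets $\pm(x-\upsilon_i)$. The thresholds $\upsilon_1,\dots,\upsilon_n\in\mathcal I_l$ are chosen in Lemma 7.
- There are $n$ *folding probes*. The first has targets $\pm x$. Let $\rho=(1-1/b)/2$ and $Y_i=(\rho/2)^{i-1}\Lambda^{-1/2}c_l$. If the $i$th has coordinate $z_i$ and mean target $\bar f_i$, the next has targets $2\rho z_i$ and $2\rho(\bar f_i+Y_i/2)$. Thus
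$$
D_{i+1}=\rho\,(|D_i|-R_i-Y_i/2).\tag{5}
$$

Each basic probe is the member $j=0$ of a family of probes with targets $\bar f\pm(D-5j\zeta)$, for $|j|\le n$. Member $j$ has *weight* $\alpha=\omega2^{-|j|}$. There are at most $K$ probes in total, so $d\le2Lb$.

**Actions of a latch.** Latch $(l,p)$ *monitors* all probes of levels at most $l$ if $p\ge2$, and of levels at most $l+1$ if $p=1$. Dropping the indices $l,p$, its actions are as follows.

| Action | Speed | Target |
|---|---|---|
| three *decoys* per monitored probe | $1$ | $\alpha(D-X),\ \alpha(-D-X),\ \alpha(\zeta-X)$ |
| *rung* $i$, for $0\le i\le m$ | $\kappa^i$ | $s_i=\sigma+ig$ |
| *closing* | $\kappa^{m+1}g/(2\chi)$ | $\chi T$ |

Finally, give every node $4K$ actions by duplicating rung 0 at each latch, and both actions equally often at each probe.

### 4.2 Preparation: basic facts

Write $z^k=z(U^{(k)})$ and $v^k=z(V^{\pi^{(k)}})$, so that $z^{k+1}=(1-\beta_k)z^k+\beta_kv^k$. A superscript $k$ on a function means evaluation at $z^k$. Let
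$$
\theta(k,k')=\prod_{k\le t<k'}(1-\beta_t).
$$
All times below lie in $[1,H_0]$.

An action is *greedy* at time $k$ if its advantage at $z^k$ is within $\delta$ of the residual. For a latch, let $F$ and $\Sigma$ be the maximum and the sum of $\alpha R$ over the probes it monitors. Let $F_l$ be this maximum over all probes of levels at most $l$. At time $k$, a latch with coordinate $z$ is

- *open* if closing is not greedy;
- *closed* if $u^k\ge2\omega$;
- *armed* if
$$
-\Sigma^k-7k\zeta\le z^k\le F^k/2+2\sigma+7k\zeta.\tag{6}
$$

**Lemma 3 (Basic facts).** The network is admissible. At every $z^k$ and $v^k$, all $|u_{l,p}|$ with $0\le p\le b$ are at most $7\cdot10^L$. Moreover:

(a) At every node, $R_i^k\ge-\delta$ and $R_i^{k+1}\ge(1-\beta_k)R_i^k-\delta$. Also, $v_i^k$ is within $\delta$ of the convex hull of $\{f_a(v^k):a\text{ greedy at time }k\}$.

(b) If closing is greedy at a latch, then $u^k>0$ and $T^k>0$. At a closed latch, only closing is greedy. An open latch has $|u(v^k)|\le\omega$, and an armed latch has $|u^k|\le\omega$.

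(c) Every latch is armed at time 1.

**Lemma 4 (Arming).** Suppose a latch is open on $[k,k')$. If it is armed at $k$, or if $\theta(k,k')\le2^{-n}$, then it is armed at $k'$. The left inequality of (6) is also preserved by any step $t$ with $T(v^t)\ge0$, whether or not the latch is open.

**Lemma 5 (Waiting).** Suppose a latch of level $l$ is armed at time $k_0$, with $F^{k_0}\ge16\sigma_l$. Let $k_1$ be the first time from $k_0$ on at which closing is greedy, and suppose $T^{k_1}\le2$. Then there are times $k_0<t_1<\dots<t_{m_l+1}=k_1$ such that $F<16\sigma_l$ on $[t_1,k_1]$ and
$$
\theta(t_i,t_{i+1})\le\kappa_l(1+5\kappa_l)\qquad(1\le i\le m_l).\tag{7}
$$
In particular, $\theta(t_1,k_1)\le\Lambda^{-2}$.

**Lemma 6 (Lower levels go first).** Let $t_1<\dots<t_{m_l+1}$ satisfy (7), with $F_l<16\sigma_l$ on $[t_1,t_{m_l+1}]$. Suppose a latch of level $l-1$ satisfies the left inequality of (6) at $t_1$, and has $T(v^t)\ge3/4$ for $t\in[t_1,t_{m_l+1})$. Then $u\ge1/2$ at time $t_{m_l+1}$.

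**Lemma 7 (Silent crossings are slow).** Let $x$ be a signal of level $l$. Suppose that $F_l<\sigma_0$ on $[k-1,k']$, that $x^{k-1}>\max\mathcal I_l+\varrho$, and that $x^{k'}<\min\mathcal I_l$.

(a) Then $k'-k+1\ge b^{l/2}$.

(b) Given $(\beta_t)$, the thresholds can be fixed so that the following also holds. If there are $x_0,x_1\in[-1,1]$ with $|x^t-x_0-x_1\theta(k,t)|\le\varrho$ on $[k,k']$, then $k'-k\ge b^l$.

### 4.3 Proof of Theorems 1 and 2

For Theorem 1, fix the thresholds by Lemma 7(b) and put $G_l=b^l$. For Theorem 2, fix them arbitrarily and put $G_l=b^{l/2}$. Write $y\approx y'$ for $|y-y'|\le\Lambda^{-1/2}$, and set $\vartheta_l=2b\omega\,10^{L-l}=\Lambda^{-1+o(1)}$.

An *episode of level $l$* is an interval $[k,k^*]$ such that:

- at time $k$, all latches of level $l$ are armed and $u_{l,0}\approx1$;
- $|u_{l,0}(v^t)-1|\le\vartheta_l$ for $k\le t<k^*$.

**Step 1: the order of events in an episode.** We omit the index $l$ where no confusion can arise. Define the following first times in the episode, each infinite if the event does not occur:
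$$
k_p:\ \text{closing is greedy at latch }p,\qquad k_p':\ u_p\ge2\omega,\qquad k_p'':\ u_p\ge\frac3{4b}.
$$
Latch $p$ is armed through time $k_p$ by Lemma 4, and $T_{p+1}<0$ before $k_p''$. By Lemma 3(b), whenever these times are finite,
$$
k_p<k_p'\le k_p''\le k_{p+1}.
$$

If closing is greedy at a latch $p\ge2$, then $T_p>0$, so latch $p-1$ is closed. At a closed latch, Lemma 3(a) gives
$$
\big|u_p(v^t)-1-(1+1/b)(u_{p-1}(v^t)-1)\big|\le\delta/\chi_p.
$$
By induction on $p$, closed latches therefore satisfy
$$
|u_p(v^t)-1|\le3\vartheta_l,\qquad|u_p(v^t)-u_{p-1}(v^t)|\le4\vartheta_l/b.\tag{8}
$$
Consequently, closed latches stay closed, and $T_p(v^t)\ge3/4$ whenever closing is greedy. Throughout the episode, every latch of the level has $u_p\le1+o(1)$ and satisfies the left inequality of (6).

If $k_p''$ is finite, call $[k_p'-1,k_p'']$ the *passage* of latch $p$. It is *loud* if $F_l\ge\sigma_0$ at some time in it, and *silent* otherwise.

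Suppose passage $p$ is loud and $k_{p+1}$ is finite. Apply Lemma 5 to latch $p+1$, starting at a loud time of the passage. The resulting $t_1$ is at least $k_p'$. With (8), this gives
$$
\theta(k_p',k_{p+1})\le\Lambda^{-2},\qquad u_j\approx1\ \text{ on }[k_{p+1},k^*]\ \text{ for all }j\le p.\tag{9}
$$

**Step 2: the first silent passage has length at least $G_l$.** Let it belong to latch $p$. During this passage, $u_j\approx1$ for $j<p$ by (9), and all latches $j>p$ are armed. The signal with the parity of $p$ therefore satisfies
$$
\frac{x}{\omega c_l}=1-\mu_pu_p+O(b\Lambda^{-1/2}).
$$
This ratio is at least $1-1/(8b)$ at time $k_p'-1$, and less than $1-1/(2b)$ at time $k_p''$. So Lemma 7(a) applies.

For part (b), consider $t\in[k_p',k_p'']$. Each latch $j\le p$ is closed, so $T_j-u_j$ equals $\theta(k_p',t)$ times its value at $k_p'$, up to $\delta/\chi_j$. Each latch $j>p$ has $|z_j|\le2K\sigma_0$, by (6) and silence. Hence $x^t=x_0+x_1\theta(k_p',t)$, with $|x_0|,|x_1|\le1$, up to an error $O(\omega bK\sigma_0)\le\varrho$. So Lemma 7(b) applies as well.

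**Step 3: each pulse forces an episode of the level below.** Call an episode *complete* if it contains a silent passage or if $k_b$ is finite. Consider a complete episode of level $l\ge2$ with no silent passage, and fix a pulse index $p$. We show that $[k_p,k_{p+1}]$ contains a complete episode of level $l-1$.

*Resetting the lower level.* On $[k_{p-K+2},k_{p+1}]$, both latches of each earlier pulse pair have $u\approx1$ by (9), and all latches $j>p$ are armed. Thus
$$
u_{l-1,0}=u_{l,p}+O(b\Lambda^{-1/2}).\tag{10}
$$
Before $k_p''$, this makes $T_{l-1,1}$ negative, so latch $(l-1,1)$ is open. An open latch is not closed, so its successor has a negative target and is open too. All latches of level $l-1$ are therefore open on $[k_{p-K+2},k_p'')$.

By (9), $\theta(k_{p-K+2},k_p)\le2^{-n}$. Lemma 4 now shows that all these latches are armed on $[k_p,k_p'']$.

*Supplying its input.* For $t\in[k_p',k_{p+1})$, the latches $j\le p$ of level $l$ are closed and the others are open. By (8) and Lemma 3(b),
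$$
|u_{l-1,0}(v^t)-1|\le4\vartheta_l+3\vartheta_l+b\omega\le\vartheta_{l-1}.\tag{11}
$$

*Starting the lower episode.* Let $k_0$ be a loud time of passage $p$. Applied to latch $(l,p+1)$, Lemma 5 gives times $k_p'\le t_1<\dots<t_{m_l+1}=k_{p+1}$ that satisfy (7), with $F_l<16\sigma_l$ on $[t_1,k_{p+1}]$.

Let $\hat k\ge k_0$ be the first time closing is greedy at latch $(l-1,1)$. Then $\hat k\le k_{p+1}$. Otherwise that latch would remain armed through $k_{p+1}$, contradicting Lemma 6 and (11).

All latches of level $l-1$ are open on $[k_p,\hat k)$, hence armed on $[k_p,\hat k]$. Latch $(l-1,1)$ has $F=F_l$, and $T^{\hat k}\le2$ by (10). Applied to this latch, Lemma 5 gives $\theta(k_p',\hat k)\le\Lambda^{-2}$. By (11), $u_{l-1,0}\approx1$ at $\hat k$. Thus $[\hat k,k_{p+1}]$ is an episode of level $l-1$.

*Completeness.* If all its latches are closed at $t_1$, it is complete. Otherwise take the first latch of level $l-1$ that is not closed at $t_1$. It meets the hypotheses of Lemma 6, by (11) and Step 1, so it reaches $u\ge1/2$ at time $k_{p+1}$. Its passage lies in $[t_1,k_{p+1}]$, where $F_{l-1}\le F_l<\sigma_0$. This passage is silent, so the episode is again complete.

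**Step 4: counting.** There are $J=b/K-1\ge K^{q-2}$ pulse indices. By Steps 1–3, every complete episode of level $l$ has length at least $N_l$, where
$$
N_0=1,\qquad N_l=\min\{G_l,\ JN_{l-1}\}.
$$
Hence $N_L\ge\Lambda^{q-2}$ for Theorem 1, and $N_L\ge\Lambda^{(q-2)/2}$ for Theorem 2.

By Lemma 3(c), $[1,k]$ is an episode of level $L$. For $k\le N_L$ it is not complete. Latch $(L,b)$ is then open at time $k$, so $u_{L,b}(v^k)\le\omega$. At $z(V^\star)$ no advantage is positive, so $u_{L,p}\ge T_{L,p}$ for every $p$, which gives $u_{L,b}\ge1$. By Lemma 2,
$$
\|V^\star-V^{\pi^{(k)}}\|_\infty\ge\frac H2\cdot\frac{1-\omega}{72}\ge\frac H{150}.
$$

Finally, choose $q$ with $(q-2)/(q+30)>1-\nu$, and the largest $L$ with $H_0\le H$. Then $H=H_0^{1+o(1)}$, $L\le\log H$ and $H^{-10}\le HH_0^{-11}$. The MDP has at most $2L^{6q+1}+2$ states and $4L^6$ actions. Both theorems follow. ∎

## 5 Discussion

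Polynomial factors in the dimension cannot reduce the power of the horizon for policy iteration, or for weakly regularized GPMD under any prescribed schedule. Yet the GPMD family contains an algorithm with exponent one half.

Two questions remain open. First, Theorems 2 and 3 share an exponent but are not a strictly matched pair, because Theorem 3 chooses its own random initialization. We do not know whether adaptive rates alone attain one half from the standard initialization. Second, our lower bounds use (3), and we have not determined the exponent for regularization of constant strength.

## A Proof of key lemmas

A prime denotes the value at the next time, and $\beta$ denotes the current weight.

### A.1 Proof of Lemma 2

Give reward $1/2$ at every node, and add absorbing states $\top,\bot$ with rewards $1,0$. For an action at node $i$, set
$$
\gamma P(j|i,a)=(1-\lambda)\mathbf 1\{j=i\}+\lambda\Big(C_j+\frac\varsigma{2d}\Big)\ge0.
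$$
These numbers sum to $1-\lambda\varsigma/2$, which falls short of $\gamma$ by at least $\lambda|C_0|$. Split the remainder between $\gamma P(\top|i,a)$ and $\gamma P(\bot|i,a)$ so that their difference is $\lambda C_0$.

Put $W=2U/H-1$, $\bar W=\frac1{2d}\sum_{j=1}^dW_j$ and $z_j=W_j-\bar W$. Since $W_\top=1$ and $W_\bot=-1$,
$$
2Q_U(i,a)/H-1=(1-\lambda)W_i+\lambda(\bar W+f(z)).
$$
Subtracting $W_i$ gives the identity. The bounds by $3/2$ follow from $|W_j|\le1$, $|\bar W|\le1/2$ and $|\bar W+f(z)|\le1-\varsigma/4$. The last claim holds because $U\le V^\star$ and $\bar W$ is monotone in $U$. ∎

### A.2 Proof of Lemma 3

*Admissibility.* Closing actions with $p\ge2$, and the families of all folding probes but the first, have nonnegative coefficients. They have slack at least $1/b$ and $|C_0|\le1/(4b)$.

Closing at $(l,1)$ has at most $b$ coefficients, each of size at most $9/(Kb)\le1/(4d)$, and $|C_0|\le1/8$. All other actions have coefficients and constant terms of size $O(\omega)$. These two groups have slack at least $1/2$. Finally, every speed is at least $\Lambda^4/H_0$ by (4).

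*Ranges.* Let $v$ be the coordinate vector of any policy $\pi$. By Lemma 2, $v_i$ is the average of the targets $f_a(v)$ with weights proportional to $\pi(a|i)\lambda_a$. Let $M=\max_{l,p}|u_{l,p}(v)|$, and let $e$ be the largest value of $|f(v)|/\chi$ over all rungs and decoys.

The targets and coordinates of the probes driven by a signal $x$ have size at most $|x|+2Y_1$, and $|x|=O(\omega c_lb(1+M))$. A latch monitors at most one level above its own. Therefore
$$
e\le\Lambda^{-3/2+o(1)}(1+M).\tag{12}
$$

Fix a level and put $E_l=|u_{l,0}|+1+be$. From $|u_p|\le(1+1/b)|u_{p-1}|+1/b+e$ we get $|u_p|\le3E_l$. So $u_p$ is within $4E_l/b$ of a point between $0$ and $u_{p-1}$, whence
$$
|u_p-u_{p-1}|\le|u_{p-1}|-|u_p|+8E_l/b.
$$
Summing over $p$ gives $|u_{l-1,0}|\le9E_l$, and so $E_{l-1}\le10E_l$. Thus $M\le3\cdot10^L(2+be)$. Together with (12), this yields $M\le7\cdot10^L$ and $e\le\Lambda^{-3/2+o(1)}$. These bounds pass to the averages $z^k$.

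*(a)* Put $\delta_0=2H_0^{-11}$. At any node, the mean advantage under $\pi^{(k)}$ is at least $R^k-\delta_0$ at $z^k$, and is zero at $v^k$. Hence $R^{k+1}\ge(1-\beta_k)(R^k-\delta_0)$. Since $R^1\ge0$, both residual bounds follow.

Non-greedy actions have total probability at most $\delta_0/\delta$. After weighting by speed, their share of $v_i^k$ is at most $2\delta/\Lambda^4$. This proves the claim about the convex hull.

*(b)* By (a), greedy actions have advantage at least $-2\delta$. The advantage of closing is $\frac12\kappa^{m+1}g(T-u)=o(\sigma)$. If closing is greedy, comparison with rung 0 gives $z\ge\sigma/2$, and then $T\ge u-4\delta/(\kappa^{m+1}g)>0$.

At a closed latch, all other actions have advantage at most $-\kappa^m\chi\omega<-2\delta$. The last two claims follow from (a), (6) and the bound on $e$, since $|F|\le e\chi$ and $|\Sigma|\le Ke\chi$.

*(c)* Under the uniform policy, $X=0$ at every probe, so its three decoys have targets summing to $\alpha\zeta$. In the speed-weighted sum of targets at a latch, closing and the decoys together contribute $o(\sigma)$. The rung targets lie in $[\sigma,3\sigma/2]$, and rung 0 has speed 1. Hence $0\le z^1\le2\sigma$. ∎

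### A.3 Proof of Lemma 4

Put $\Delta F=F'-(1-\beta)F$ and $\Delta\Sigma=\Sigma'-(1-\beta)\Sigma$. Both are at least $-\delta$ by Lemma 3(a). We first show that the target $f$ of any greedy decoy satisfies
$$
-\Delta\Sigma-5\zeta\le\beta f(v)\le\tfrac12\Delta F+5\zeta.\tag{13}
$$
If its weight has $\alpha\le\zeta$, then $|f(v)|\le4\zeta$ and (13) follows. So assume $\alpha>\zeta$. Then $\delta/\alpha\le\zeta/2$, and the probe is not an extreme member of its family.

Suppose $f=\alpha(\pm D-X)$. Comparison with the third decoy gives $\pm D\ge\zeta/2$. Only the corresponding action is greedy at the probe, so $|f(v)|\le\delta$, and (13) follows.

Suppose instead that $f=\alpha(\zeta-X)$. Comparison with the other decoys gives $|D|\le2\zeta$ and $\alpha(\zeta-X)\ge F-\delta$. Put $Z=\beta|D(v)|$. Then $|D'|\ge Z-2\zeta$ and $\beta|X(v)|\le Z$. Therefore
$$
F'\ge\alpha(|D'|-X')\ge(1-\beta)F-2\alpha\beta X(v)-4\zeta,
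$$
which gives the right side of (13).

For the left side, suppose $D(v)\ge0$; the other case is symmetric. The next member of the family has $\tilde D=D-5\zeta\in[-7\zeta,-3\zeta]$. Only its minus action is greedy, so its residual satisfies
$$
\tilde R'\ge\tilde D'-\tilde X'\ge(1-\beta)\tilde R+2Z-15\zeta.
$$
Its weight lies in $[\alpha/2,\omega]$. Hence $\Delta\Sigma\ge\alpha Z-\zeta\ge-\beta f(v)-\zeta$. This proves (13).

At an open latch, Lemma 3(a) and (13) now give
$$
z'-F'/2\le(1-\beta)(z-F/2)+2\beta\sigma+6\zeta,\qquad z'+\Sigma'\ge(1-\beta)(z+\Sigma)-6\zeta.
$$
The second inequality also holds whenever $T(v)\ge0$. Iterating proves the lemma. When $\theta(k,k')\le2^{-n}$, the initial terms contribute at most $5\cdot2^{-n}\le\zeta$. ∎

### A.4 Proof of Lemma 5

The latch is armed on $[k_0,k_1]$. Replace $k_0$ by the last time in this interval with $F\ge16\sigma$. At that time, (6) gives $R\ge F-z\ge5\sigma$ and $4z-3F<0$.

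Regard closing as rung $m+1$. If a rung $i\ge1$ is greedy at a time in $[k_0,k_1]$, then
$$
R\le\frac{\kappa^ig}{1-\kappa}+2\delta.\tag{14}
$$
For $i\le m$, this follows by comparison with rung $i-1$. For closing, it follows from $u>0$ and $T\le2$. In particular, no such rung is greedy at $k_0$. Let $t_i>k_0$ be the first time at which a rung of index at least $i$ is greedy. Then $t_{m+1}=k_1$.

Fix $1\le i\le m$ and put $\tilde z=\min\{z,\,4z-3F\}$. We claim that
$$
\tilde z^{\,t}\le s_{i-1}+24(t-k_0)\zeta\qquad(k_0\le t\le t_i).
$$
At a time before $t_i$, consider a greedy action whose target at $v$ is largest.

- If it is a rung, its advantage is at least $-2\delta$. So $z\le s_{i-1}+\zeta$, and then $z'\le s_{i-1}+\zeta$.
- If it is a decoy, then $z\le F+\zeta$, so $4z-3F\le\tilde z+3\zeta$. By (13), $4z'-3F'\le(1-\beta)(4z-3F)+21\zeta$.

The claim follows by induction.

Now $z\le\tilde z+3\max\{R,0\}$ and $R\ge\kappa^i(s_i-z)$. Since $24H_0\zeta\le\kappa^2g$, we obtain
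$$
R^{t_i}\ge\kappa^ig\,\frac{1-\kappa^2}{1+3\kappa}.
$$
Lemma 3(a) gives $R^{t_{i+1}}\ge\theta(t_i,t_{i+1})R^{t_i}-H_0\delta$. Combining these bounds with (14) and (4) yields (7), and in particular $t_i<t_{i+1}$. Finally, $\theta(t_1,k_1)\le(2\kappa)^L\le\Lambda^{-2}$. ∎

### A.5 Proof of Lemma 6

Let $\sigma,g,\kappa,m$ be the parameters of level $l-1$, so that $m_l=m+4$. By (7), each $\theta(t_i,t_{i+1})$ is at most $\bar\theta=\kappa/(1+3\kappa)$.

Since $F<\sigma/2$, rung 0 beats every decoy by more than $\delta$. The closing target at $v$ exceeds $s_m$. Thus the value of the latch at $v$ is always at least $s_0-\delta$.

Initially $z\ge-K\sigma$. As $\bar\theta\le K^{-3}$, we have $s_0-z\le g$ from $t_2$ on, and $s_0-z\le\kappa g$ from $t_3$ on.

Suppose that $i<m$ and that $s_i-z\le\kappa g$ from $t_{i+3}$ on. Each rung $j\le i$ then loses to rung $j+1$ by at least $\kappa^{j+2}g>\delta$. So the value at $v$ is at least $s_{i+1}-\delta$, and from $t_{i+4}$ on,
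$$
s_{i+1}-z\le\bar\theta(1+\kappa)g+\delta\le\kappa g.
$$
By induction, $s_m-z\le\kappa g$ from $t_{m+3}$ on, and so $s_m-z\le\kappa g/16$ from $t_{m+4}$ on.

By then $T\ge1/2$, because $T^{t_1}\ge-\Lambda^{o(1)}$ and $\theta(t_1,t_{m+4})\le\Lambda^{-2}$. If $u\le1/4$, closing has advantage at least $\kappa^{m+1}g/8$ and beats rung $m$ by more than $\delta$. If $u>1/4$, the latch is closed. Only closing is therefore greedy on $[t_{m+4},t_{m+5})$, which gives $u\ge1/2$ at $t_{m+5}$. ∎

### A.6 Proof of Lemma 7

On $[k-1,k']$, every basic probe of level $l$ has residual in $[-\delta,\varrho]$. For such a probe, at any step in this interval,
$$
DD'\le0\quad\Longrightarrow\quad\min\{|D|,|D'|\}\le\varrho.\tag{15}
$$
Indeed, if $D>\varrho$, only the plus action is greedy, so $D'-X'\ge-\delta$. If also $D'\le0$, then $R'\ge2|D'|-\delta$, and so $|D'|\le\varrho$. The case $D<-\varrho$ is symmetric.

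*(a)* Lemma 3 gives $|x|\le Y_1$. By (5) and induction, $|D_i|\le Y_i+\varrho$ at all times in the interval. By (5) and (15),
$$
|D_{i+1}'-D_{i+1}|\ge\rho|D_i'-D_i|-2\varrho.
$$
Hence $\rho^i|x'-x|\le2Y_{i+1}+6\varrho$, which implies
$$
|x'-x|\le2^{1-i}Y_1+12\cdot2^i\varrho\qquad(i<n).
$$
Choosing $i$ with $2^i\le\sqrt{Y_1/\varrho}<2^{i+1}$ gives $|x'-x|\le16\sqrt{Y_1\varrho}$. The window has length $\omega c_l/(4b)$, so by (4) crossing it takes at least $b^{l/2}$ steps.

*(b)* Draw the $n$ thresholds of level $l$ independently and uniformly from $\mathcal I_l$. For fixed $k,x_0,x_1$, consider the set
$$
\mathcal E=\{x_0+x_1\theta(k,t):k\le t\le k+b^l\}.
$$
By (4), one threshold lies within $4\varrho$ of $\mathcal E$ with probability at most $8\varrho(b^l+1)/|\mathcal I_l|\le\Lambda^{-5}$. All $n$ do so with probability at most $\Lambda^{-5n}$.

Take a union bound over $k\le H_0$ and over a grid of mesh $\varrho$ for $(x_0,x_1)\in[-1,1]^2$. There are at most $H_0^3$ choices. We can therefore fix thresholds such that, for all $k,x_0,x_1$, some threshold is more than $2\varrho$ from $\mathcal E$.

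The signal crosses every threshold, and $x^{k-1}$ is more than $\varrho$ above all of them. By (15), each threshold is within $\varrho$ of some $x^t$ with $k\le t\le k'$. If $k'-k\le b^l$, all thresholds would be within $2\varrho$ of $\mathcal E$, a contradiction. ∎

## B Analysis for adaptive GPMD (Theorem 3)

For a reward vector $y$, let $V_y^\pi$ and $\mathsf A_y^\pi$ denote the value and advantage functions. Put $t_k=\eta_0+\dots+\eta_{k-1}$.

**Step 1: the algorithm follows a parametric optimum.** With $\pi=\pi^{(k)}$,
$$
\xi^{(k)}(s,a)-\xi^{(k)}(s,\pi(s))=\mathsf A^\pi_{t_kr-w}(s,a).
$$
This holds for $k=0$. The update adds $\eta_k\mathsf A_r^\pi$ to both sides, and switching to an action of zero advantage changes neither side.

By the choice of $\eta_k$, the policy $\pi^{(k)}$ is optimal for the reward $tr-w$ for every $t\in[t_k,t_{k+1}]$. Since $0\le V_w^\pi\le H$ for all policies, it is $H/t_{k+1}$-optimal for $r$. This proves the accuracy claim.

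Almost surely, every $\eta_k$ is positive. To see this, fix a deterministic $\pi$. The linear map from the free coordinates of $w$ to $(\mathsf A_w^\pi(s,a))_{a\ne\pi(s)}$ is injective: if all these advantages vanish, then $w(\cdot,a_0)=0$ forces $V_w^\pi=0$, and so $w=0$. These advantages therefore have a joint density.

Almost surely, then, no two of the well-defined ratios $\mathsf A_w^\pi/\mathsf A_r^\pi$ coincide. A zero step with $k\ge1$ would make the ratios of the entering action and of the action just dropped coincide. Clearly $\eta_0>0$ almost surely.

**Step 2: large switches.** Consider a switch from $\pi$ to $\pi'$, at state $s$ and parameter $t$. We have $V_r^{\pi'}\ge V_r^\pi$. Both policies are optimal for $tr-w$, so
$$
V_w^{\pi'}-V_w^\pi=t\,(V_r^{\pi'}-V_r^\pi).
$$
Let $\Delta=V_r^{\pi'}(s)-V_r^\pi(s)$. Given $G>0$, call the switch *large* if $(1+t)\Delta>G$, and *small* otherwise. The quantity $\sum_s(V_r^\pi+V_w^\pi)(s)$ lies in $[0,2SH]$, never decreases, and increases by more than $G$ at each large switch. So there are at most $2SH/G$ large switches.

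**Step 3: small switches.** In every switch, some pair $(s,a)$ with $a\ne a_0$ enters or leaves. Fix such a pair, and condition on all other coordinates of $w$. Let $\tilde V_t$ be the optimal value for $tr-w$ when this action is deleted, and set
$$
\phi(t)=t\,r(s,a)+\gamma\langle P(\cdot|s,a),\tilde V_t\rangle-\tilde V_t(s).
$$
This function is piecewise linear and does not depend on $w(s,a)$.

Suppose $(s,a)$ enters or leaves at $t$, and let $\bar\pi\in\{\pi,\pi'\}$ be the policy that avoids it. Then $\phi(t)=w(s,a)$, and almost surely $t$ is not a breakpoint of $\phi$. By Step 1, $\bar\pi$ is optimal on a nondegenerate interval with endpoint $t$. Hence $\phi'(t)=\mathsf A_r^{\bar\pi}(s,a)$.

The two policies differ only at $s$, which is visited at least once when starting from $s$. Therefore $0<|\phi'(t)|\le\Delta$. A small switch thus gives a solution of $\phi(t)=w(s,a)$ at which $0<|\phi'(t)|\le G/(1+t)$.

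Since $w(s,a)$ has density at most one, a change of variables on each linear piece bounds the expected number of such solutions in $[0,H/\varepsilon]$ by
$$
\int_0^{H/\varepsilon}\frac{G}{1+t}\,dt=G\log(1+H/\varepsilon).
$$
The expected total number of switches is therefore at most $2SH/G+SAG\log(1+H/\varepsilon)$. Minimizing over $G$ proves the theorem. ∎
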